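# Superlinear convergence of the scaled conjugate gradient methods without restarts under a randomized Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Babaie-Kafaki and Ghanbari raised the question of superlinear convergence for the scaled memoryless BFGS preconditioned conjugate gradient methods. With exact line searches, the basic method of this family may converge only linearly. It is shown here that the steplengths alone can remove this obstruction, in every dimension and without restarts. For any Wolfe parameters $0<\delta<\sigma<1$ with $\delta<1/2$, a randomized line search is proposed. With probability one, a run converging to a minimizer $x^*$ with positive definite and Hölder continuous Hessian satisfies $\|x_k-x^*\|\le k^{-ck}$ for all large $k$. The constant $c>0$ is not explicit; it depends on the Hessian at $x^*$ and on the tolerance of the line search. The proof rests on a new termination theorem: on a strictly convex quadratic, suitable steplengths within any prescribed relative distance of the exact ones bring the basic method to the minimizer in a bounded number of iterations, whatever the first descent direction is.

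## 1 Introduction

Conjugate gradient (CG) methods minimize a smooth function $f:\mathbb R^n\to\mathbb R$ while storing only a few vectors. They generate the points

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad k=0,1,\dots, \tag{1.1}$$

where $d_k$ is a descent direction. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. The steplength $\alpha_k$ is commonly required to satisfy the Wolfe conditions, which we take in their strong form:

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{1.2}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{1.3}$$

with $0<\delta<\sigma<1$.

The scaled CG methods of Andrei [1], which build on the work of Shanno [15], use the directions $d_{k+1}=-Q_{k+1}g_{k+1}$, where

$$Q_{k+1}=\theta_{k+1}\Big(I-\frac{s_kv_k^T}{s_k^Tv_k}\Big)\Big(I-\frac{v_ks_k^T}{s_k^Tv_k}\Big)+\frac{s_ks_k^T}{s_k^Tv_k},\qquad \theta_{k+1}=\frac{s_k^Ts_k}{s_k^Tv_k}. \tag{1.4}$$

The usual first direction is $d_0=-g_0$, but we allow any descent direction. We consider the three choices

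$$v_k=y_k,\qquad v_k=y_k+\rho_k\frac{\max\{\vartheta_k,0\}}{\|s_k\|^2}s_k,\qquad v_k=y_k+C_0\|g_k\|^rs_k, \tag{1.5}$$

in which $\vartheta_k=6(f(x_k)-f(x_{k+1}))+3(g_k+g_{k+1})^Ts_k$, the numbers $\rho_k\ge0$ are bounded, and $C_0,r>0$. The first gives SCALCG [1], and the second is due to Babaie-Kafaki [2]. The third comes from the secant equation of Li and Fukushima [10] and gives the method of Babaie-Kafaki and Ghanbari [3]. Since (1.4) is a BFGS update, the paper [3] ends by proposing the study of superlinear convergence for this family.

The classical results point to a negative answer. With exact line searches, SCALCG generates the iterates of the Hestenes–Stiefel method. Crowder and Wolfe [7] showed that this method can converge only linearly on a convex quadratic when its first direction is not that of steepest descent. This is the situation to be expected when a general objective becomes quadratic near its minimizer. Powell [12] proved that, on a convex quadratic, such a run either terminates or converges only linearly, and that the latter is the usual case.

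The standard remedies change the search directions. Periodic restarts give $n$-step quadratic convergence [6]. Superlinear results for limited memory quasi-Newton methods use aggregated or greedily chosen curvature pairs, with a memory that is large enough for the problem [4, 8]. The full BFGS method has local bounds of the form $(C/k)^{k/2}$ [14], at the price of storing a matrix. The scaling in (1.4), used alone as a gradient steplength, fails to give superlinear convergence on an open set of quadratic problems for every $n\ge4$ [9].

Here we keep the directions unchanged and choose only the steplengths. For $\delta<1/2$, we give a randomized Wolfe line search with the following property. For each choice in (1.5), almost every run converging to a minimizer with positive definite, Hölder continuous Hessian has error at most $k^{-ck}$ for large $k$, with some $c>0$ (Theorem 2.2). The line search samples $f$ only on the search line and does not use the dimension. Near the solution it needs one function value and two gradients per iteration. To our knowledge, no superlinear result was available for these methods in arbitrary dimension without restarts.

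The main step is Theorem 2.1, which says that Powell's alternative is unstable: arbitrarily small relative departures from exact line searches suffice to restore quadratic termination. Two ideas are borrowed from other fields. The three-term recurrence used below is Ragnisco's discrete Neumann system [13], whose conservation law and connection with finite-gap Jacobi matrices are known; we derive the identities that we need. The use of recurrence to obtain controllability is familiar from control theory [11].

In Section 2 we describe the line search and deduce its rate of convergence from the termination theorem, which is proved in Section 3. Section 4 contains an example, and Section 5 concludes the paper.

## 2 A line search with superlinear convergence

Let $\delta<1/2$ and fix a tolerance $0<\tau<\min\{\sigma,1-2\delta\}$. Given $t_k\in[-\tau,\tau]$, we try the steplength

$$\alpha_k=(1+t_k)\bar\alpha_k,\qquad \bar\alpha_k=\frac{-g_k^Td_k}{(\nabla f(x_k+d_k)-g_k)^Td_k}. \tag{2.1}$$

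On a quadratic, $\bar\alpha_k$ is the exact steplength. The trial is accepted if it is defined, is positive and satisfies (1.2) and (1.3). Otherwise, a fixed standard Wolfe procedure is called. The method stops if $g_k=0$. The numbers $t_k$ are chosen as follows.

**Algorithm 2.1.** For $i=2,3,\dots$, perform the following round.

1. Make one iteration with $t_k=0$.
2. Draw an integer $K_i\ge0$ with $\mathbb P(K_i=m)=2^{-m-1}$. Make $K_i$ iterations with $t_k$ uniformly distributed on $[-\tau,\tau]$. All draws are independent.
3. Let $x_j$ be the current point. Iterate with $t_k=0$ until the first $\ell\ge1$ for which

$$\|g_{j+\ell}\|>i\,\exp\Big(-\frac{\ell(\ln\ell)^2}{\ln i}\Big)\|g_j\|. \tag{2.2}$$

Thus a round perturbs a few steps, and then stops perturbing for as long as progress is fast. The search direction is never reset. We make the following assumptions.

**Assumption A1:** The function $f$ is continuously differentiable and bounded below.

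**Assumption A2:** The function $f$ is twice continuously differentiable near a point $x^*$ with $\nabla f(x^*)=0$. The matrix $A=\nabla^2f(x^*)$ is positive definite, and $\|\nabla^2f(x)-A\|\le L\|x-x^*\|^\nu$ near $x^*$, for some $L>0$ and $\nu\in(0,1]$.

Assumption A1 serves only to ensure that Wolfe steps exist. The analysis depends on the next theorem.

**Theorem 2.1.** *Let $f(x)=\frac12x^TAx$ with $A$ symmetric positive definite, let $v_k=y_k$, and let $0<\tau<1$. There is an integer $N=N(A,\tau)$ with the following property. For every $x_0\ne0$ and every descent direction $d_0$, there are $t_0=0$ and $t_1,t_2,\dots\in[-\tau,\tau]$ for which the method (1.1), (1.4), (2.1) reaches the minimizer in at most $N$ iterations.*

From now on we take $x^*=0$ and write

$$\langle x,y\rangle=x^TAy,\qquad |x|=\langle x,x\rangle^{1/2}.$$

Orthogonality and unit vectors refer to this inner product, for which $A$ is self-adjoint. The condition number of $A$ is $\kappa$, and $C$ denotes constants that may change from line to line.

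For $p\neq0$, let $\Pi_p$ be the orthogonal projector onto $p^\perp$, and let $\theta(p)=\langle A^{-1}p,p\rangle/|p|^2$. If $Q(p)$ is the matrix (1.4) with $s_k=p$ and $v_k=Ap$, then

$$Q(p)A=\theta(p)\,\Pi_pA\Pi_p+I-\Pi_p. \tag{2.3}$$

This operator is self-adjoint, with spectrum in $[1/\kappa,\kappa]$. One iteration on the quadratic model is therefore the map

$$\Phi_t(x,d)=(X,-Q(d)AX),\qquad X=x-(1+t)\frac{\langle x,d\rangle}{|d|^2}d.$$

We set $\Phi_t(0,0)=(0,0)$. Then $\Phi_t$ maps the cone

$$\mathcal C=\{(x,d):\ |d|\le2\kappa|x|,\ -\langle x,d\rangle\ge|x|^2/(2\kappa)\}$$

into itself. It is positively homogeneous of degree one and smooth near $\mathcal C\setminus\{0\}$. Hence it is Lipschitz on $\mathcal C$, uniformly for $|t|\le\tau$. Changing $t$ to $t'$ changes its value by at most $C|t-t'||x|$.

**Lemma 2.1.** *Suppose that Assumptions A1 and A2 hold and that $v_k$ is given by (1.5). For the third choice, decrease $\nu$ so that $\nu\le r$. There are a neighborhood $\mathcal N$ of $(0,0)$ in $\mathcal C$ and a constant $\varrho<1$ such that every infinite run converging to $0$ enters $\mathcal N$. If $(x_k,d_k)\in\mathcal N$ and $|t_k|\le\tau$, then the trial (2.1) is accepted, $(x_{k+1},d_{k+1})\in\mathcal N$, and*

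$$f(x_{k+1})-f(0)\le\varrho\,(f(x_k)-f(0)). \tag{2.4}$$

*Moreover, for all $m\ge1$,*

$$\big\|(x_{k+m},d_{k+m})-\Phi_{t_{k+m-1}}\circ\dots\circ\Phi_{t_k}(x_k,d_k)\big\|\le C^m|x_k|^{1+\nu}. \tag{2.5}$$

*Proof.* Suppose that $|x_k|,|x_{k+1}|\le\epsilon$, with $\epsilon$ small. Since $\vartheta_k$ vanishes for quadratics, Assumption A2 gives $\vartheta_k=O(\epsilon^\nu|s_k|^2)$. So $v_k=As_k+O(\epsilon^\nu|s_k|)$ in all three cases, and

$$d_{k+1}=-Q(s_k)Ax_{k+1}+O(\epsilon^\nu|x_{k+1}|). \tag{2.6}$$

In particular, $(x_{k+1},d_{k+1})\in\mathcal C$.

Now let $(x_k,d_k)\in\mathcal C$ be small. Then $\bar\alpha_k=-\langle x_k,d_k\rangle/|d_k|^2+O(|x_k|^\nu)$, which lies between two positive constants. At the trial point,

$$\frac{g_{k+1}^Td_k}{g_k^Td_k}=-t_k+O(|x_k|^\nu),\qquad \frac{f(x_{k+1})-f(x_k)}{\alpha_kg_k^Td_k}=\frac{1-t_k}{2}+O(|x_k|^\nu).$$

By the choice of $\tau$, the trial is accepted. Since $-\alpha_kg_k^Td_k$ and $f(x_k)-f(0)$ are both comparable to $|x_k|^2$, (1.2) gives (2.4).

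We may thus take for $\mathcal N$ the pairs $(x,d)\in\mathcal C$ with $x$ in a small local sublevel set of $f$. The estimate of $\bar\alpha_k$ and (2.6) give (2.5) for $m=1$. The general case follows by induction from the Lipschitz property of $\Phi_t$. ∎

We next describe the model geometrically. A line missing the origin is written $\omega=(\xi,p)$. Here $p$ is a unit direction, and the *foot* $\xi\perp p$ is the point of the line nearest to the origin. After rescaling, such lines form the compact set

$$\Omega=\{(\xi,p):\ |\xi|=|p|=1,\ \langle\xi,p\rangle=0\}.$$

Convergence of lines, and membership in subsets of $\Omega$, are understood after this rescaling and up to signs. Define

$$b=\langle A\xi,p\rangle,\qquad h=A\xi-bp,\qquad z=\xi-\theta(p)h. \tag{2.7}$$

Then $h,z\perp p$, and $\langle h,\xi\rangle=\langle A\xi,\xi\rangle>0$.

Suppose that the line search stops at $\xi+up$. By (2.3), the next search line has the direction

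$$d(u)=\theta(p)h+up.$$

We call this line the *successor* $\omega^u$, and we call $\omega^0$ the *exact successor*. All successors pass through the point $z$, which we call the *pivot*.

Write $\omega^0=(\xi',p')$, allowing $\xi'=0$. Then

$$p'=h/|h|,\qquad \xi'=\xi-ap',\qquad a=\langle A\xi,\xi\rangle/|h|,$$

and $a$ is comparable to $|\xi|$. The point $\xi'$ is orthogonal to $p$ and $p'$. So it is the point nearest to the origin in the plane that contains all the successors. Consequently, *no successor has a shorter foot than $\omega^0$*. Also $\langle A\xi,\xi'\rangle=0$, which gives

$$b':=\langle A\xi',p'\rangle=-\langle A\xi',\xi'\rangle/a. \tag{2.8}$$

For a unit vector $p$ and a vector $w\perp p$, put $G=(A-\lambda I)^{-1}$ and

$$U=\langle Gp,p\rangle,\quad V=\langle Gp,w\rangle,\quad W=\langle Gw,w\rangle,\qquad R[p,w]=(1-2V)^2-4UW.$$

Here and below, $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors. The rational functions $R[p,w]$ of $\lambda$ lie in a fixed finite-dimensional space, which we equip with a Euclidean norm. For a line $\omega$, we set

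$$R_\omega=R[p,w],\qquad w=bh/\langle A\xi,\xi\rangle.$$

This function is unchanged by rescaling the line or reversing $p$, and it depends smoothly on $\omega\in\Omega$.

**Lemma 2.2.** *Let $\omega$ be a line missing the origin.*

*(i) We have $\|R_\omega-1\|\le C|\xi'|/|\xi|$. If $\xi'\ne0$, then $R_{\omega^0}=R_\omega$.*

*(ii) If $R_\omega=1$, in particular if $b=0$, then one of the first $n$ iterated exact successors contains the origin.*

*(iii) Let $\xi_n$ be the foot of the $n$-th exact successor, taken as zero after termination. There is $\eta=\eta(A)>0$ such that $|\xi_n|\le C\|R_\omega-1\|^{2\eta}|\xi|$.*

*Proof.* Suppose that $w,\tilde w\perp p$ and $w+\tilde w=(A-\mu I)p$. Since $G(A-\mu I)p=p+(\lambda-\mu)Gp$, we have

$$V+\tilde V=1+(\lambda-\mu)U,\qquad \tilde W-W=(\lambda-\mu)(\tilde V-V).$$

These identities imply

$$R[p,w]=R[p,\tilde w]. \tag{2.9}$$

For the line $\omega$ we have $w=\gamma p'$, where $\gamma=b/a$. Put $w'=-(A\xi'-b'p')/a$. By (2.8), this is the vector $w$ of the line $\omega^0$ when $\xi'\neq0$. From $aAp'=A\xi-A\xi'$ we get

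$$Ap'=\gamma p+\mu p'+w' \tag{2.10}$$

for a scalar $\mu$. Hence

$$R_\omega=R[p,\gamma p']=R[p',\gamma p]=R[p',w'].$$

Since $|w'|\le C|\xi'|/|\xi|$ and $R[p',0]=1$, this proves (i).

Along the exact successors $(\xi_k,p_k)$, with common function $R$, the identities above read

$$V_{k-1}+V_k=1+(\lambda-\mu_k)U_k,\qquad (2V_k-1)^2-R=4\gamma_k^2U_kU_{k+1}. \tag{2.11}$$

Suppose that $R=1$ and $\xi_1,\dots,\xi_n\neq0$. By (2.8), $\gamma_1,\dots,\gamma_n\ne0$. The rational functions $F_k=V_k/U_k$, $1\le k\le n+1$, vanish at infinity and have degree at most $n-1$. From (2.11),

$$\gamma_k^2/F_k=\lambda-\mu_{k+1}-F_{k+1},\qquad 1\le k\le n.$$

So $\deg F_k=\deg F_{k+1}+1$, and $\deg F_1\ge n$. This contradiction proves (ii).

Finally, $|\xi_n|$ is a continuous semialgebraic function on $\Omega$, because it is computed by iterating $\Phi_0$. By (ii), it vanishes wherever $\|R_\omega-1\|$ does. For two continuous semialgebraic functions on a compact semialgebraic set, such an inclusion of zero sets implies that the first is bounded by a constant times a positive power of the second. This is the Łojasiewicz inequality [5, Corollary 2.6.7], and it gives (iii). ∎

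The next lemma shows that a round has a polynomially large chance of finding a line from which exact searches remain fast.

**Lemma 2.3.** *Let $N$ be as in Theorem 2.1, and let $\zeta>0$ be sufficiently small, depending only on $A$ and $\tau$. Start the model from any nonzero $(x_0,d_0)\in\mathcal C$. Apply Steps 1 and 2 of a round, and set $t_k=0$ for all $k\ge j:=1+K_i$. With probability at least $4^{-N}\zeta^{N^2}$,*

$$|x_{j+\ell}|\le\zeta^{\eta(\ell/n-1)}|x_j|\qquad\text{for all }\ell\ge1. \tag{2.12}$$

*Proof.* Let $\omega_k$ be the search line at $x_k$, and let $\xi_k$ be its foot. It suffices to arrange that $\omega_j$ contains the origin or that $\|R_{\omega_j}-1\|\le C\zeta$. Indeed, for small $\zeta$, Lemma 2.2 then gives

$$|x_{j+\ell}|=|\xi_{j+\ell-1}|\le\zeta^{\eta\lfloor(\ell-1)/n\rfloor}|x_j|,$$

which implies (2.12).

Consider the terminating run supplied by Theorem 2.1. It has $x_1=\xi_0$, and there is nothing to prove if $\xi_0=0$. Otherwise, let $m$ be the first index with $|\xi_m|\le\zeta|\xi_{m-1}|$, so that $1\le m<N$. The exact successor has the shortest foot, so Lemma 2.2(i) gives

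$$\|R_{\omega_{m-1}}-1\|\le C\zeta.$$

If $m=1$, the event $K_i=0$ suffices. Let $m\ge2$. We require that $j=m-1$ and that $t_1,\dots,t_{j-1}$ differ from those of the terminating run by at most $\zeta^{j+1}$. This event has probability at least

$$2^{-j}(\zeta^{j+1}/2)^{j-1}\ge4^{-N}\zeta^{N^2}.$$

On this event, $(x_j,d_j)$ and $\xi_j$ change by at most $C\zeta^{j+1}|\xi_0|$. In the terminating run, $\kappa|d_j|\ge|\xi_j|>\zeta^j|\xi_0|$. So the rescaled line $\omega_j$, and hence $R_{\omega_j}$, changes by $O(\zeta)$. ∎

We can now prove the main result.

**Theorem 2.2.** *Suppose that Assumptions A1 and A2 hold, that $\delta<1/2$, and that $0<\tau<\min\{\sigma,1-2\delta\}$. Consider the method (1.1), (1.4), with any of the choices (1.5) and with the line search (2.1) controlled by Algorithm 2.1. There is a constant $c=c(A,\tau)>0$ such that, for every starting point and every first descent direction, the following holds with probability one. If the run is infinite and converges to $x^*$, then*

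$$\|x_k-x^*\|\le k^{-ck}\qquad\text{for all sufficiently large }k.$$

*In particular, the convergence is R-superlinear.*

*Proof.* Choose $\beta\in(0,1/4)$ so small that

$$4n\beta^2\le1/2,\qquad 4nN^2\beta^2/\eta<\beta/4.$$

Say that round $i$ *fails* if it starts at some $(x_k,d_k)\in\mathcal N$ with $|x_k|\le e^{-\sqrt i}$, and ends at a point $x_{k'}$ with

$$|x_{k'}|>\exp(-i^\beta)|x_k|. \tag{2.13}$$

We claim that, for large $i$, the probability of failure given the earlier draws is at most $1-i^{-\beta/4}$.

Apply Lemma 2.3 to the model started at $(x_k,d_k)$, with $\zeta=i^{-4n\beta^2/\eta}$. For large $i$, its event has probability at least $i^{-\beta/4}$. Suppose that this event occurs and that the round fails. Let Step 3 start at $x_j$, and write $k'=j+\ell$. From (2.4) and (2.13),

$$k'-k\le Ci^\beta\le i^{2\beta},\qquad |x_j|\ge|x_{k'}|/C.$$

By (2.5), the actual and model iterates differ throughout the round by at most $\exp(Ci^\beta-\nu\sqrt i)|x_k|$. This is $o(|x_{k'}|)$, uniformly as $i\to\infty$. So (2.12) transfers to the actual run up to a constant factor. Since $(\ln\ell)^2/\ln i\le4\beta^2\ln i$, we obtain

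$$\frac{\|g_{j+\ell}\|}{\|g_j\|}\le C\,i^{4n\beta^2-4\beta^2\ell}\le C\sqrt i\,\exp\Big(-\frac{\ell(\ln\ell)^2}{\ln i}\Big).$$

For large $i$ this contradicts (2.2), which proves the claim.

We use Lévy's extension of the Borel–Cantelli lemma [18, Section 12.15]. It states that the number of occurrences of adapted events is almost surely asymptotic to the sum of their conditional probabilities, when that sum diverges. So, almost surely, at least $\frac12m^{1-\beta/4}$ indices $i<m$ are not failures, for all large $m$. By the strong law of large numbers, also $\sum_{i\le m}(1+K_i)=O(m)$ almost surely.

Fix an infinite run that has these two properties and converges to $0$. Constants may now depend on the run. Put

$$\Lambda_k=-\tfrac12\ln(f(x_k)-f(0)).$$

This sequence is increasing, and it differs from both $-\ln\|x_k\|$ and $-\ln\|g_k\|$ by bounded amounts. Let $k$ be large, and let $m$ be the index of the round in progress at iteration $k$.

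Suppose first that $k\le m^{1+\beta/4}$. By (2.4), every sufficiently late round $i$ starts in $\mathcal N$ at distance at most $e^{-\sqrt i}$ from the origin. If it is completed without failing, it increases $\Lambda$ by at least $i^\beta-C$. Hence

$$\Lambda_k\ge C^{-1}m^{(1-\beta/4)(1+\beta)}-Cm\ge m^{1+\beta/2}\ge k\ln k.$$

Suppose next that $k>m^{1+\beta/4}$, so that $m\le k^{1-\beta/5}$. Steps 1 and 2 have used $O(m)=o(k)$ iterations. Truncate the current execution of Step 3, if any, at time $k$. The executions of Step 3 shorter than $k^{\beta/6}$ have used at most $mk^{\beta/6}=o(k)$ iterations.

Each remaining execution, of length $\ell+1$, was not stopped by (2.2) after $\ell$ iterations. It has therefore increased $\Lambda$ by at least $\ell(\ln\ell)^2/\ln k-\ln k-C$. Summing over these executions gives

$$\Lambda_k\ge(\beta^2/36-o(1))\,k\ln k.$$

In both cases the assertion holds with $c=\beta^2/40$. ∎

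If $f$ is uniformly convex with Lipschitz gradient, the eigenvalue analysis in [3, Lemma 2.2] bounds the condition numbers of the matrices (1.4). Wolfe steps then give convergence from every starting point. So, for such functions satisfying Assumption A2, the conclusion of Theorem 2.2 is global.

The restriction on $\delta$ cannot be dropped. If $\delta>1/2$, then on a quadratic (1.2) forces $t_k\le1-2\delta$. It follows that $|x_{k+1}|\ge(2\delta-1)|x_k|$ for every Wolfe line search.

## 3 Quadratic termination

In this section we prove Theorem 2.1. The case $n=1$ is trivial, so let $n\ge2$. We need the following known result.

**Lemma 3.1.** [16; 17, Chapters 8 and 9] *Let $J$ be a bounded self-adjoint Jacobi matrix on $\ell^2(\mathbb Z)$ with positive off-diagonal entries. Suppose that its spectrum is a finite union $E$ of nondegenerate compact intervals. Suppose also that every diagonal entry of $(J-\lambda)^{-1}$ has purely imaginary boundary values almost everywhere on $E$. Then the coefficients of $J$ are almost periodic. In particular, the shifts of $J$ by some integers $k_j\to\infty$ converge to $J$ in norm.*

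It implies a recurrence property of the scaling parameter.

**Lemma 3.2.** *Suppose that $\omega_0$ and all its iterated exact successors $\omega_k=(\xi_k,p_k)$ miss the origin. Then at least one of the following holds.*

*(a) There is an eigenspace of $A$ on which $(\xi_0,p_0)$ has a nonzero projection, while the projections of $(\xi_k/|\xi_k|,p_k)$ tend to zero.*

*(b) There are $k_j\to\infty$ with $\theta(p_{k_j})\to\theta(p_0)$.*

*Proof.* Restrict $A$ to the sum of the eigenspaces on which $(\xi_0,p_0)$ has a nonzero projection. By Lemma 2.2, all the lines have the same function $R$, and $R\neq1$. So all $\gamma_k$ are nonzero, and we change the signs of the $p_k$ to make them positive. Then (2.10) reads

$$Ap_k=\gamma_{k-1}p_{k-1}+\mu_kp_k+\gamma_kp_{k+1},\qquad |p_k|=1,\quad p_k\perp p_{k+1}. \tag{3.1}$$

We extend (3.1) to all $k\in\mathbb Z$. For $k\le0$, put $\mu_k=\langle Ap_k,p_k\rangle$. The vector $(A-\mu_kI)p_k-\gamma_kp_{k+1}$ is orthogonal to $p_k$, and it is nonzero by (2.9). We write it as $\gamma_{k-1}p_{k-1}$, with $\gamma_{k-1}>0$ and $|p_{k-1}|=1$. The identities (2.11) now hold for all $k$.

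The coefficient of $\lambda^{-2}$ in $R$ at infinity is $4(\gamma_k\langle Ap_k,p_{k+1}\rangle-\gamma_k^2)$, so the $\gamma_k$ are bounded. They are bounded away from zero because $\|R-1\|\le C\gamma_k$. Let $J$ be the Jacobi matrix with diagonal $\mu_k$ and off-diagonal $\gamma_k$.

For large $|\lambda|$, choose $\sqrt R$ near $1$ and put

$$r_k^\pm=\frac{2V_k-1\pm\sqrt R}{2\gamma_kU_k}.$$

By (2.11),

$$\frac{\gamma_{k-1}}{r_{k-1}^\pm}=\frac{2V_{k-1}-1\mp\sqrt R}{2U_k},\qquad \gamma_kr_k^\pm+\frac{\gamma_{k-1}}{r_{k-1}^\pm}=\lambda-\mu_k.$$

Thus $r_k^\pm=\psi_{k+1}^\pm/\psi_k^\pm$ for two solutions of $J\psi=\lambda\psi$. Uniformly in $k$, both $r_k^+$ and $1/r_k^-$ are $O(1/\lambda)$. So $\psi^+$ decays at $+\infty$ and $\psi^-$ decays at $-\infty$. The $k$-th diagonal entry of $(J-\lambda)^{-1}$ is therefore

$$G_k(\lambda)=\frac1{\gamma_k(r_k^+-r_k^-)}=\frac{U_k(\lambda)}{\sqrt{R(\lambda)}}. \tag{3.2}$$

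By analytic continuation, $G_k^2=U_k^2/R$ in the upper half-plane.

Let $E$ be the closure of the set of real $\lambda$ at which $R(\lambda)<0$. It is a finite union of nondegenerate compact intervals. We claim that it contains every real zero of $R$ that is not an eigenvalue of $A$. Indeed,

$$R=-4\det H,\qquad H=\begin{pmatrix}U_0&V_0-\frac12\\ V_0-\frac12&W_0\end{pmatrix}.$$

The derivative $H'(\lambda)$ is the Gram matrix of two independent vectors, so it is positive definite. At a zero where $H$ has rank one, $\det H$ changes sign. At a zero where $H=0$, $\det H$ is positive nearby. In both cases the zero lies in $E$.

It follows from (3.2) that each $G_k$ extends analytically, with real values, across the real points outside $E\cup\operatorname{spec}A$. Almost everywhere on $E$, its boundary values are nonzero and purely imaginary. Hence

$$E\subset\operatorname{spec}J\subset E\cup\operatorname{spec}A.$$

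Suppose that some eigenvalue $\lambda$ of $A$ lies outside $E$. Then $\lambda$ is not in the essential spectrum of $J$. By (3.1), the coordinates of $p_k$ in this eigenspace are bounded solutions of $J\psi=\lambda\psi$. They are square summable, since otherwise their normalized truncations would form a singular Weyl sequence. So they tend to zero. Moreover, $A\xi_k/|\xi_k|$ is a bounded combination of $p_k$ and $p_{k+1}$. Thus (a) holds.

Otherwise, $\operatorname{spec}J=E$. Lemma 3.1 and (3.2) give $U_{k_j}(\lambda)\to U_0(\lambda)$ for large $|\lambda|$. The functions $U_k$ lie in a fixed finite-dimensional space of rational functions that are regular at zero, so the convergence also holds at $\lambda=0$. Since $U_k(0)=\theta(p_k)$, we obtain (b). ∎

Put $\varepsilon=\tau/\kappa^2$. A sequence of moves $\omega_{k+1}=\omega_k^{u_k}$, $k\ge0$, is called *admissible* if

$$|u_k|\le\varepsilon\max\{|\xi_k|,|\xi_{k-1}|\},\qquad \xi_{-1}:=0. \tag{3.3}$$

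Let $T(\omega)\le\infty$ be the least number of admissible moves leading from $\omega$ to a line through the origin. It is invariant under rescaling and changes of sign. Define the compact sets

$$\mathcal B=\{\omega\in\Omega:\ T(\omega_j)\to\infty\text{ for some sequence }\omega_j\to\omega\},\qquad \mathcal B_0=\{\omega\in\mathcal B:\ b=0\}.$$

Our aim is to show that $\mathcal B$ is empty. Since $T(\omega)\le1+T(\omega^u)$ for $\omega\in\Omega$ and $|u|\le\varepsilon$, we have

$$\omega\in\mathcal B,\quad |u|\le\varepsilon,\quad 0\notin\omega^u\qquad\Longrightarrow\qquad\omega^u\in\mathcal B. \tag{3.4}$$

With $d=d(u)$, the foot of $\omega^u$ is $\Pi_dz$. Consider

$$\varphi_\omega(u)=|d|^2\langle A\Pi_dz,d\rangle=\langle Az,d\rangle|d|^2-\langle z,d\rangle\langle Ad,d\rangle. \tag{3.5}$$

This is a polynomial of degree at most three, and its coefficient of $u^3$ is $\chi(\omega)=\langle Az,p\rangle$. If $\varphi_\omega(u)=0$, then $\omega^u$ contains the origin or has $b=0$. In either case $T(\omega^u)\le n$, by Lemma 2.2(ii).

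We call a line $\omega\in\Omega$ *final* if $\omega^0$ contains the origin. This means that $h$ is parallel to $\xi$, that is,

$$A\xi=\mu\xi+bp,\qquad z=(1-\theta(p)\mu)\xi,\qquad \mu=\langle A\xi,\xi\rangle. \tag{3.6}$$

**Lemma 3.3.** *Let $\omega=(\xi,p)\in\mathcal B$ be final.*

*(i) If $\omega_j\to\omega$ and $T(\omega_j)\to\infty$, then every limit point of $\omega_j^0$ belongs to $\mathcal B_0$ and has direction $\xi$.*

*(ii) If $b\ne0$, then $z=0$.*

*(iii) Let $b\ne0$. Suppose that $\omega_j\to\omega$, and that either $T(\omega_j)\to\infty$ or all $\omega_j$ lie in $\mathcal B$. Suppose also that their pivots are nonzero and satisfy $z_j/|z_j|\to\hat z$. Then $\hat z\perp\xi,p$. For $0<|u|\le\varepsilon$, the line with foot $\hat z$ and direction $\xi+up$ belongs to $\mathcal B$. At least one such vector $\hat z$ exists.*

*Proof.* For (i), the feet of $\omega_j^0$ are nonzero for large $j$ and tend to zero. By (2.8), the values of $b$ for the rescaled lines tend to zero. Their directions tend to $\xi$, and $T(\omega_j^0)\to\infty$.

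For (ii), write $\theta=\theta(p)$. Substituting (3.6) in (3.5) gives

$$\varphi_\omega(u)=-(1-\theta\mu)\theta^2\mu^2b\,u+O(u^2).$$

If $z\ne0$, this polynomial changes sign at zero. Then the polynomial of every nearby line has a root in $[-\varepsilon,\varepsilon]$. So $T\le n+1$ near $\omega$, contrary to $\omega\in\mathcal B$.

For (iii), a line with zero pivot has $T\le1$. The existence of $\hat z$ therefore follows from the definition of $\mathcal B$ and compactness. If the $\omega_j$ lie in $\mathcal B$, we replace them by sufficiently close lines with $T\ge j$, without changing $\hat z$. So we may assume that $T(\omega_j)\to\infty$.

Clearly $\hat z\perp p$. Fix $0<|u|\le\varepsilon$ and put $d=\xi+up$, which is not parallel to $\hat z$. The feet of $\omega_j^u$ tend to zero. After rescaling, these lines converge to the line $\omega_*\in\mathcal B$ with foot $\Pi_d\hat z$ and direction $d$.

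Suppose that $\chi(\omega_*)\ne0$. The cubics of the rescaled lines $\omega_j^u$ then have real roots that are bounded independently of $j$. At the original scale these roots tend to zero. By (3.3), they are admissible as second moves from $\omega_j$. This gives $T(\omega_j)\le n+2$, a contradiction.

Hence $\chi(\omega_*)=0$, that is, $\langle(I-\theta(d)A)\Pi_d\hat z,\Pi_dAd\rangle=0$. With $D=\langle d,d\rangle=1+u^2$, this becomes

$$\Big\langle\big(DI-\langle A^{-1}d,d\rangle A\big)\big(D\hat z-\langle\hat z,d\rangle d\big),\ DAd-\langle Ad,d\rangle d\Big\rangle=0.$$

The left side is a polynomial in $u$, so it also vanishes at $u=\sqrt{-1}$. There $D=0$, and we obtain

$$\langle A^{-1}d,d\rangle\,\langle Ad,d\rangle^2\,\langle\hat z,\xi\rangle=0.$$

The imaginary part of $\langle Ad,d\rangle$ is $2b$. By (3.6), that of $\langle A^{-1}d,d\rangle$ is $-2b\theta/\mu$. Both are nonzero, so $\hat z\perp\xi$. It follows that $\Pi_d\hat z=\hat z$ for real $u$, which completes the proof. ∎

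*Proof of Theorem 2.1.* Suppose that $\mathcal B\ne\emptyset$. We shall twice use the formula

$$\frac{d}{du}\theta(d(u))\Big|_{u=0}=-\frac{2b}{|h|^2}, \tag{3.7}$$

which follows from $h\perp p$ and $\langle A^{-1}h,p\rangle=-b\,\theta(p)$.

*Step 1: $\mathcal B_0$ is not empty.* By Lemma 3.3(i), it suffices to find a final line in $\mathcal B$. Suppose that there is none. Since the exact successor has the shortest foot, no successor of a line in $\mathcal B$ contains the origin. By (3.4), $\mathcal B$ is invariant under all moves with $|u|\le\varepsilon$. By Lemma 2.2(ii), $b\ne0$ on $\mathcal B$.

Let $Y$ be a minimal sum of eigenspaces of $A$ that contains a line of $\mathcal B$. The lines of $\mathcal B$ contained in $Y$ form a compact invariant set $\mathcal B_Y$. Let $\omega_0$ maximize $\theta(p)$ on $\mathcal B_Y$, and apply Lemma 3.2.

Alternative (a) would produce a limit line of $\mathcal B$ in a smaller sum of eigenspaces. So (b) holds. Let $\hat\omega\in\mathcal B_Y$ be a limit point of $\omega_{k_j-1}$. Then $\hat\omega^0$ also maximizes $\theta$ on $\mathcal B_Y$. By (3.7), some $\hat\omega^u\in\mathcal B_Y$ gives a larger value, which is a contradiction.

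The remaining steps show that $\mathcal B_0$ is empty. Let $\omega_0=(\xi_0,p_0)\in\mathcal B_0$, and let $m$ be the number of eigenspaces on which $\xi_0$ has a nonzero projection. Since $b=0$, the next direction is the gradient $A\xi_0$. The feet $\xi_k$ of the exact successors are thus the iterates of the ordinary linear CG method. In particular, $\xi_k\neq0$ for $k<m$, $\xi_m=0$, and

$$\langle A\xi_k,\xi_l\rangle=0\qquad(k\neq l). \tag{3.8}$$

The lines $\omega_0,\dots,\omega_{m-1}$ belong to $\mathcal B$, and the last of them is final. If $m\ge2$, it has $b\ne0$ by (2.8), and so its pivot is zero by Lemma 3.3(ii).

*Step 2: $m\ge3$ is impossible.* For small $u$, the line $\omega_{m-2}^u$ belongs to $\mathcal B$. Denote its foot, pivot and scaling parameter by $\xi(u)$, $z(u)$ and $\theta(u)$. Then $z(0)=0$, and

$$\langle z(u),\xi(u)\rangle=|\xi(u)|^2-\theta(u)\langle A\xi(u),\xi(u)\rangle.$$

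Differentiating the projection that defines $\xi(u)$ shows that $\dot\xi(0)$ is a multiple of $p_{m-2}$. This vector is orthogonal to $\xi_{m-1}$. It is parallel to $\xi_{m-3}-\xi_{m-2}$, so by (3.8) it is also orthogonal to $A\xi_{m-1}$. Therefore

$$\langle\dot z(0),\xi_{m-1}\rangle=-\dot\theta(0)\langle A\xi_{m-1},\xi_{m-1}\rangle.$$

Since $m-2\ge1$, (2.8) and (3.7) show that the right side is nonzero. This contradicts Lemma 3.3(iii), applied with $\hat z=\dot z(0)/|\dot z(0)|$.

*Step 3: two observations.* Let $P$ be an invariant plane on which $A$ has distinct eigenvalues $\lambda_1,\lambda_2$. Every line $(\xi,p)\in\Omega$ in $P$ is final. Inverting $A|_P$ in the basis $\xi,p$ gives $\theta(p)=\mu/(\lambda_1\lambda_2)$. Hence

$$z=0\quad\Longleftrightarrow\quad\theta(p)^2\lambda_1\lambda_2=1. \tag{3.9}$$

If $\xi\in P$ is the foot of a line in $\mathcal B_0$ and is not an eigenvector, it follows that $\theta(A\xi)^2\lambda_1\lambda_2=1$. On the unit circle of $P$, the function $\theta$ takes each value only finitely often. This proves the first observation.

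(O1) Only finitely many unit vectors of $P$ are feet of lines in $\mathcal B_0$.

Next, let $(\xi,p)\in\mathcal B_0$ with $A\xi=\lambda\xi$ and $\theta(p)\lambda\ne1$. Its pivot is a nonzero multiple of $\xi$. The successors with $u\ne0$ therefore miss the origin, and they lie in $\operatorname{span}\{\xi,p\}$. As $u\to0$, their directions tend to $\xi$, and so their rescaled feet tend to $\pm p$. This proves the second observation.

(O2) If $(\xi,p)\in\mathcal B_0$, $A\xi=\lambda\xi$ and $\theta(p)\lambda\ne1$, then $(p,\xi)\in\mathcal B_0$.

*Step 4: $m=2$ is impossible.* In this case $\omega_1$ lies in the invariant plane $P=\operatorname{span}\{\xi_0,A\xi_0\}$. Lemma 3.3(iii) gives a unit vector $e\perp P$ such that $(e,q)\in\mathcal B$ for all $q$ in an arc of the unit circle of $P$. Since $P$ is invariant, these lines belong to $\mathcal B_0$.

If $e$ were an eigenvector, (O2) would contradict (O1). By Step 2, $P'=\operatorname{span}\{e,Ae\}$ is therefore an invariant plane, and it is orthogonal to $P$. The exact successor $(\xi',p')$ of $(e,q)$ lies in $P'$ and does not depend on $q$. It is final, it has $b'\ne0$, and its pivot is zero.

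Put $\theta'=\theta(p')$, $a=\langle e,p'\rangle$ and $\epsilon=u/(\theta(q)|Ae|)$. Up to terms $O(\epsilon^2)$, the successor $(e,q)^u$ has direction $p'+\epsilon q$ and foot

$$\xi'-\epsilon\big(a-\theta(q)|Ae|\big)q.$$

Since $q$ is orthogonal to the invariant plane $P'$, its values of $\theta$ and $b$ are $\theta'+O(\epsilon^2)$ and $b'+O(\epsilon^2)$. By (2.7), its pivot is $\epsilon Z(q)+O(\epsilon^2)$, where

$$Z(q)=\theta'b'q-\big(a-\theta(q)|Ae|\big)(I-\theta'A)q\in P.$$

Whenever $Z(q)\ne0$, Lemma 3.3(iii) shows that $Z(q)/|Z(q)|$ is the foot of a line of $\mathcal B$ with direction in $P'$. Such a line belongs to $\mathcal B_0$. By (O1), infinitely many $q$ must then have $Z(q)$ in one fixed one-dimensional subspace of $P$.

In an orthonormal eigenbasis of $P$,

$$Z(q)=\big(\pi_1(\theta(q))q_1,\ \pi_2(\theta(q))q_2\big),$$

where $\pi_1$ and $\pi_2$ are affine functions. Neither vanishes identically, because both equal $\theta'b'$ at $a/|Ae|$. For some $(c_1,c_2)\neq0$, we have

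$$c_1\pi_1(\theta(q))q_1=c_2\pi_2(\theta(q))q_2$$

at infinitely many points of the unit circle. Both sides are trigonometric polynomials, so equality holds on the whole circle. Replacing $q_2$ by $-q_2$ leaves $\theta(q)$ unchanged, and hence both sides vanish identically. As $\theta(q)$ is not constant, $c_1=c_2=0$. This is a contradiction.

*Step 5: $m=1$ is impossible.* We now know that the foot of every line in $\mathcal B_0$ is an eigenvector. Let $(\xi,p)\in\mathcal B_0$, with $A\xi=\lambda\xi$.

Suppose that $\theta(p)\lambda\ne1$. By (O2), $p$ is an eigenvector, with an eigenvalue $\lambda'\ne\lambda$. For small $u\ne0$, the successor $(\xi,p)^u$ is a line of $\mathcal B$ in the invariant plane spanned by $\xi$ and $p$. It is final, and it has $b\neq0$ because its direction is not an eigenvector. Its scaling parameter is close to $1/\lambda$, so its pivot is nonzero by (3.9). This contradicts Lemma 3.3(ii). Hence

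$$A\xi=\xi/\theta(p)\qquad\text{for every }(\xi,p)\in\mathcal B_0. \tag{3.10}$$

Every line of $\mathcal B_0$ is final. By Lemma 3.3(i) and (3.10), there is a line $\omega=(\xi,p)\in\mathcal B_0$ whose direction and foot lie in the same eigenspace $Y$, with eigenvalue $\lambda$.

Take $\omega_j=(\xi_j,p_j)\to\omega$ with $T(\omega_j)\to\infty$, and put $e_j=(I-A/\lambda)\xi_j$. Then $e_j\perp Y$. Also $e_j\ne0$ for large $j$, since otherwise $\omega_j$ would be final. As $p_j\to p\in Y$,

$$b_j=-\lambda\langle e_j,p_j\rangle=o(|e_j|).$$

The line $\omega_j^0$ contains the point $\xi_j-h_j/\lambda=e_j+o(|e_j|)$, and its direction tends to $\xi\in Y$. Its foot is therefore $e_j+o(|e_j|)$. By Lemma 3.3(i), some line of $\mathcal B_0$ has its direction in $Y$ and its foot orthogonal to $Y$. This contradicts (3.10).

Thus $\mathcal B$ is empty. By compactness, $T\le N_0$ on $\Omega$ for some integer $N_0$.

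It remains to express the moves as steplengths. Take $t_0=0$. If the minimizer has not been reached, follow a shortest admissible sequence from the search line at $x_1$. For $k\ge1$, the iterate $x_k$ lies on both the current and the preceding search line, so $|x_k|\ge\max\{|\xi_k|,|\xi_{k-1}|\}$. By (2.3), $|\langle x_k,p_k\rangle|\ge|x_k|/\kappa^2$. Hence (3.3) gives

$$|t_k|=\frac{|u_k|}{|\langle x_k,p_k\rangle|}\le\kappa^2\varepsilon=\tau.$$

One last exact step reaches the origin, and the theorem holds with $N=N_0+2$. ∎

## 4 A numerical example

We illustrate the mechanism on a rescaled form of the classical three-variable example of linear convergence (see [7, 12]). All numbers below are exact. Apply SCALCG to $f(x)=\frac12x^TAx$ with

$$A=\operatorname{diag}(1,10,10),\qquad x_0=(10,-\sqrt5,0)^T,\qquad d_0=(-4,\ 1.12\sqrt5,\ -0.24\sqrt{30})^T.$$

Then $\bar\alpha_0=1$ and $\theta_1=1/4$. With exact line searches, each iteration rotates the point and the step about the first axis and multiplies them by $3/5$. So $\|x_k\|=(3/5)^k\|x_0\|$ for all $k$.

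In the variable $v=-16t_0/15$, the cubic (3.5) of the first search line is proportional to $(v+1)(5v^2+3v+8)$. Its only real root corresponds to $t_0=15/16$. This choice gives

$$x_1=(2.25,\ 1.17\sqrt5,\ -0.465\sqrt{30})^T,\qquad d_1=(0,\ -0.72\sqrt5,\ 0.69\sqrt{30})^T.$$

An exact step then leads to

$$x_2=(2.25,\ 0.5796\sqrt5,\ 0.1008\sqrt{30})^T,$$

where the formula (1.4) itself returns $d_2=-g_2/10$. Since $A$ has two distinct eigenvalues, two more exact steps give $x_4=0$.

Here a single inexact step restores termination, but its relative error is large. Theorem 2.1 shows that termination can also be obtained with all relative errors below any prescribed tolerance.

## 5 Conclusions and future work

The question raised in [3] has a positive answer for R-superlinear convergence. For any Wolfe parameters with $\delta<1/2$, the proposed line search almost surely gives the bound $k^{-ck}$ for large $k$, whenever the iterates converge to a minimizer with positive definite, Hölder continuous Hessian. This holds for SCALCG and for its two modifications in (1.5), in every dimension and without restarts. The linear convergence found by Crowder and Wolfe and by Powell is thus not forced by the search directions of these methods.

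The result is asymptotic. The integer $N$ comes from a compactness argument, the constant $c$ may be very small, and no claim is made about computational efficiency. Natural next problems are to estimate $N$ in terms of $n$, $\kappa$ and $\tau$, to remove the randomization, and to decide whether a line search can also produce Q-superlinear convergence.
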